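\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\numberwithin{equation}{section}

\begin{document}
\title{The limits of exact aggregation in deterministic\\ Mean Field Games of Control with Absorption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graewe, Horst and Sircar solved a deterministic Cournot game of exhaustible resources with linear demand in closed form. In their solution a producer's exhaustion time does not depend on the reserves of larger competitors. We study how far this extends on an infinite horizon. Among revenue functions with strategic substitutes that satisfy an elasticity condition, the property holds exactly when marginal revenue is, on the relevant range, a HARA function of a linear combination of own and mean production. These games are again explicit.

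For analytic, non-affine inverse demand that reaches zero and satisfies Novshek's condition, we find the opposite extreme: initial mean production and the exhaustion times for reserves at most $\delta$ determine the entire distribution of reserves above $\delta$. Here the distribution on $[0,\delta]$ is given. It is either not piecewise analytic, or it is zero and countably many interaction strengths are excluded; for concave quadratic demand it is arbitrary. In these cases no finite list of continuous statistics can replace the distribution. For the demand $1-w-\kappa w^2$ with $0<\kappa\le1$ and reserves above $\delta$, the best accuracy with which $n$ such statistics determine production on an initial interval lies between $(c_*\kappa)^n$ and $(3\kappa)^n$.
\end{abstract}

\section{Introduction}

This paper proves a rigidity theorem and lower bounds for the reduction of deterministic mean field games (MFGs) with absorption to finitely many variables. In the games under study a continuum of producers sell finite reserves of a resource and leave the market when these are used up. The state of the market is a distribution $\mu$ of reserves. We ask how much of this distribution one has to know in order to predict the market over an initial period.

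MFGs of exhaustible resources go back to Gu\'eant, Lasry and Lions \cite{GLL} and to Chan and Sircar \cite{CS15,CS17}; games with finitely many producers are treated in \cite{HHS,Loury}. In the Cournot model a producer who extracts at rate $q$ receives the price $P(q+\eps Q)$, where $Q$ is the mean rate. Work on nonlinear demand has concentrated on well-posedness. Diffusive models are analyzed under smallness conditions in \cite{GIN,GS}, price-taking producers in \cite{CLT}, and first-order models without state constraints in \cite{GM}.

For $P(w)=1-w$, Graewe, Horst and Sircar \cite{GHS} found the equilibrium explicitly. They showed that the initial reserve $\xi(t)$ of the producer who leaves at time $t$ satisfies
\begin{equation}\label{GHS}
\dot\xi(t)=\frac{1-e^{-rt}}{2+\eps S_\mu(\xi(t))},\qquad \xi(0)=0,\qquad\text{where } S_\mu(x):=\mu((x,\infty)).
\end{equation}
This is an initial value problem, although every producer plans ahead. The exhaustion times of producers with reserves at most $\delta$ are therefore unaffected by how much the other producers own. Until the small producers have left, the large reserves influence $Q$ only through the single number $Q_0$. Fu, Hager and Horst \cite{FHH} have adapted this approach to linear-quadratic liquidation games.

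Sufficient conditions for finite-dimensional reductions of deterministic MFGs are given by Lasry, Lions and Seeger \cite{LLS}. In economics such reductions are known as exact aggregation. Their link with linear Engel curves and with utilities of hyperbolic absolute risk aversion (HARA) is classical \cite{Gorman,Pollak}, and HARA consumers appear in the resource oligopoly of \cite{MWB}. Approximate aggregation by a few moments was popularized by Krusell and Smith \cite{KS}. We are not aware of earlier necessary conditions or lower bounds for games with absorption.

Our first result, Theorem \ref{thm:rigid}, concerns revenue functions with strategic substitutes that satisfy an elasticity condition (Assumption \ref{A1}). Exhaustion times are independent of larger reserves if and only if marginal revenue has the form $M(q+kQ)$, on the range relevant to equilibria, with $M$ a shifted power or an exponential. The closed form extends to all of these games. The only Cournot games among them have affine demand.

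Our main result, Theorem \ref{thm:all}, shows how completely the reduction fails otherwise. Let $P$ be analytic and non-affine, have a zero, and satisfy $P'+wP''\le0$. Fix the restriction of $\mu$ to $[0,\delta]$. Then $Q_0$ and the exhaustion times on $[0,\delta]$ determine all of $\mu$, however small $\delta$ is, in each of three cases: the restriction is zero and $\eps$ avoids a countable set; the restriction is not piecewise analytic; or $P(w)=1-w-\kappa w^2$ with $\kappa>0$. So the one number that suffices in \cite{GHS} cannot be replaced by any finite number of continuous statistics. Theorem \ref{thm:width} quantifies this for quadratic demand with $\kappa\le1$ and reserves above $\delta$: each additional statistic gains exactly one power of the curvature $\kappa$, up to constant factors. All results are for deterministic games on an infinite horizon.

The main step concerns the Taylor expansion of a producer's supply in her shadow price. A residue computation shows that, for non-affine demand, either only finitely many coefficients vanish identically or no two consecutive ones do. By M\"untz's theorem the remaining powers separate distributions of shadow prices.

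Section \ref{sec:hara} introduces the game and solves the HARA case. Section \ref{sec:general} describes equilibria for general revenue functions and proves the rigidity theorem. Section \ref{sec:cournot} treats nonlinear Cournot demand and closes with the quadratic example.

\section{The HARA Case}\label{sec:hara}

We fix a discount rate $r>0$ and a revenue function $R(q,Q)=\int_0^q m(y,Q)\,dy$. Given a measurable mean rate $Q:[0,\infty)\to[0,\infty)$, a producer with reserves $x\ge0$ maximizes
\[
\int_0^\infty e^{-rt}R(q_t,Q_t)\,dt\qquad\text{subject to}\qquad q\ge0,\quad\int_0^\infty q_t\,dt\le x .
\]
Since $R(0,Q)=0$, this is the same as stopping her payoff when her reserves reach zero. Let $\mu\neq\delta_0$ be a probability measure on $[0,\infty)$ with finite mean. An \emph{equilibrium} consists of a function $Q$ and a jointly measurable family of optimal controls $q_t(x)$, $x\ge0$, such that $Q_t=\int q_t(x)\,\mu(dx)$ for a.e.\ $t$. We write $\tau(x)$ for the time at which $q(x)$ exhausts the reserve $x$.

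\begin{assumption}\label{A1}
The marginal revenue $m:[0,\infty)^2\to\R$ is continuous and has the following properties.
\begin{itemize}
\item[(i)] $m(0,0)>0$ and $\limsup_{q\to\infty}m(q,0)\le0$. If $(q,Q)\le(\tilde q,\tilde Q)$ are distinct points and $m(\tilde q,\tilde Q)\ge0$, then $m(q,Q)>m(\tilde q,\tilde Q)$.
\item[(ii)] On $D:=\{q\ge0,\ Q>0,\ m>0\}$ the function $m$ is $C^2$, with $m_q<0$, $m_Q<0$ and
\begin{equation}\label{ray}
\frac{qm_q+Qm_Q}{m}(q,Q)<\frac{Qm_Q}{m}(0,Q)\qquad\text{for } q>0 .
\end{equation}
\end{itemize}
\end{assumption}

The elasticity condition \eqref{ray} will ensure that no producer postpones production. For $\lambda>0$ the map $q\mapsto R(q,Q)-\lambda q$ has a unique maximizer $g(\lambda,Q)$ on $[0,\infty)$. It is positive if and only if $\lambda<p(Q):=m(0,Q)$, and in that case $m(g,Q)=\lambda$. The function $g$ is continuous and nonincreasing in both variables, and it is strictly decreasing in $\lambda$ where positive. We put
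\[
X^Q(\lambda):=\int_0^\infty g(\lambda e^{rt},Q_t)\,dt .
\]
The following verification result is Hotelling's rule.

\begin{lemma}\label{lem:ver}
If $\lambda>0$ and $X^Q(\lambda)=x$, then $q_t=g(\lambda e^{rt},Q_t)$ is the a.e.\ unique optimal control for the reserve $x$.
\end{lemma}
\begin{proof}
Any admissible $\tilde q$ satisfies $e^{-rt}(R(\tilde q_t,Q_t)-R(q_t,Q_t))\le\lambda(\tilde q_t-q_t)$, strictly where $\tilde q_t\ne q_t$. The integral of the right-hand side is nonpositive.
\end{proof}

We call $m$ a \emph{HARA} marginal revenue if, for some $k,c,M_0>0$ and $\gamma\in\R$,
\begin{equation}\label{hara}
m(q,Q)=M(q+kQ),\qquad M(w)=M_0\Big(1+\frac{\gamma w}{c}\Big)^{-1/\gamma}\quad\text{for } c+\gamma w>0 .
\end{equation}
For $\gamma=0$ this is read as $M_0e^{-w/c}$. Where $c+\gamma w\le0$ we set $M(w)=c+\gamma w$. Assumption \ref{A1} holds because $M'/M=-1/(c+\gamma w)$ and $w/(c+\gamma w)$ is strictly increasing. The model of \cite{GHS} has $m=1-2q-\eps Q$, which is the case $(k,c,M_0,\gamma)=(\eps/2,1/2,1,-1)$. Following the construction given there, we define
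\begin{equation}\label{phipsi}
\phi(t):=rc\int_0^t\!\!\int_0^s e^{\gamma ru}\,du\,ds,\qquad \psi(x):=x+k\int_0^xS_\mu(y)\,dy .
\end{equation}

\begin{theorem}\label{thm:hara}
Let $m$ be given by \eqref{hara} and let $\mu$ have bounded support. Put $\tau=\phi^{-1}\circ\psi$, $\xi=\tau^{-1}$ and $S_t=S_\mu(\xi(t))$. Then an equilibrium with exhaustion times $\tau$ is given by
\[
q_t(x)=\int_{t\wedge\tau(x)}^{\tau(x)}e^{\gamma r(s-t)}h_s\,ds,\qquad h_s:=\frac{rc}{1+kS_s}.
\]
\end{theorem}
\begin{proof}
We have $\dot\xi(t)=h_t\int_0^te^{\gamma ru}du$ a.e. By Fubini's theorem, $\int_0^\infty q_t(x)\,dt=\xi(\tau(x))=x$, and the mean rate is $Q_t=\int_t^\infty e^{\gamma r(s-t)}h_sS_s\,ds$. Let $w_t=q_t(x)+kQ_t$. For some finite $T$ we have $w_t\le rc\int_{t\wedge T}^Te^{\gamma r(s-t)}ds$, so $c+\gamma w_t>0$ also when $\gamma<0$. Differentiation gives
\[
\dot w_t=-r(c+\gamma w_t)+h_t\mathbf 1_{\{t>\tau(x)\}}\quad\text{a.e.}
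\]
Hence $e^{-rt}M(w_t)$ equals a constant $\lambda>0$ on $[0,\tau(x)]$ and decreases afterwards. This means that $q_t(x)=g(\lambda e^{rt},Q_t)$ for all $t$, and Lemma \ref{lem:ver} applies.
\end{proof}

\section{The General Game}\label{sec:general}

We now turn to arbitrary revenue functions satisfying Assumption \ref{A1}. Our main example is the Cournot model.

\begin{assumption}\label{A2}
$R(q,Q)=qP(q+\eps Q)$ with $\eps>0$. The function $P:[0,\infty)\to\R$ is continuous, is $C^1$ with $P'<0$ on $(0,\infty)$, and vanishes at some $\bar w>0$. It is real-analytic near $(0,\bar w]$, and $P'(w)+wP''(w)\le0$ on $(0,\bar w]$.
\end{assumption}

The last inequality is Novshek's condition \cite{Novshek}. The assumption covers $P(w)=1-w^\alpha$ for every $\alpha>0$.

Let us check that it implies Assumption \ref{A1}. With $z=\eps Q$ and $w=q+z$ we have $m=P(w)+qP'(w)$, which is negative for $w>\bar w$. For $0<w\le\bar w$ we have $P'+qP''\le(z/w)P'$. Hence $m_q=2P'+qP''<0$, and $m_Q=\eps(P'+qP'')<0$ if $z>0$. The function $w|P'(w)|$ is nondecreasing on $(0,\bar w]$. It tends to $0$ as $w\downarrow0$ because $P(0)$ is finite, so $m$ is continuous at the origin. Finally, on $D$,
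\[
qm_q+Qm_Q=wP'(w)+q\big(P'(w)+wP''(w)\big)\le zP'(z)<0 ,
\]
and \eqref{ray} follows from $0<m<P(z)$.

Whenever Assumption \ref{A2} is not in force, we require $\mu$ to have bounded support.

\subsection{The best response function}

\begin{lemma}\label{lem:shadow}
In any equilibrium and for any $x>0$ there is a unique $\lambda(x)>0$ with $X^Q(\lambda(x))=x$.
\end{lemma}
\begin{proof}
The function $X^Q$ is finite and continuous, vanishes on $[p(0),\infty)$, and is strictly decreasing where positive. It remains to show that $X^Q(0+)=\infty$. Let $\bar q(Q):=g(0+,Q)\in[0,\infty]$. Since $m(q,Q)<0$ for $q>\bar q(Q)$, optimal controls satisfy $q_t\le\bar q(Q_t)$ a.e. Thus $Q_t\le\bar q(Q_t)$ a.e. Choose $y>0$ with $m(y,y)>0$. If $Q_t\le y$, then $\bar q(Q_t)\ge y$ by monotonicity. Otherwise $\bar q(Q_t)\ge Q_t>y$. Hence $X^Q(0+)=\int_0^\infty\bar q(Q_t)\,dt=\infty$.
\end{proof}

Let $\nu$ be the image of $\mu|_{(0,\infty)}$ under the shadow price $x\mapsto\lambda(x)$. By Lemma \ref{lem:ver} the equilibrium condition becomes
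\begin{equation}\label{clear}
Q_t=G(t,Q_t),\qquad G(t,Q):=\int g(\lambda e^{rt},Q)\,\nu(d\lambda).
\end{equation}
We study this equation for all $t\in\R$ and for any nonzero measure $\nu$ on $(0,\infty)$ of mass at most one. Unless Assumption \ref{A2} holds, the support of $\nu$ is taken to be bounded away from zero, as it is when $\mu$ has bounded support.

The function $G$ is continuous and nonincreasing in both variables. So \eqref{clear} has a unique solution $Q_t$, which is nonincreasing in $t$ and satisfies
\begin{equation}\label{lip}
|Q_t-Q_s|\le|G(t,Q_s)-G(s,Q_s)| .
\end{equation}
We always use this continuous version of $Q$. If $Q_t>0$, then some producer has a rate of at least $Q_t$, and so $m(Q_t,Q_t)>0$.

Conversely, every finitely supported $\nu$ \emph{generates} an equilibrium. One solves \eqref{clear}, assigns the reserve $X^Q(\lambda)$ to the shadow price $\lambda$, and places the remaining mass of $\mu$ at zero.

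\subsection{Equilibrium exhaustion times}

On $D$ we define the positive functions
\[
a:=-\frac{rm}{m_q},\qquad b:=\frac{m_Q}{m_q},\qquad a_0(Q):=a(0,Q),\qquad b_0(Q):=b(0,Q).
\]
A producer is active at time $t$ if and only if her shadow price is below $\Lambda_t:=e^{-rt}p(Q_t)$. Let $A_t$ and $B_t$ be the $\nu$-integrals over $(0,\Lambda_t)$ of $a$ and $b$, evaluated at $(g(\lambda e^{rt},Q_t),Q_t)$. Put $T_\nu:=\sup\{t:Q_t>0\}$. The next result is the nonlinear counterpart of the compatibility condition of \cite{GHS}.

\begin{proposition}\label{prop:dyn}
On $(-\infty,T_\nu)$ the function $Q$ is locally Lipschitz and, a.e.,
\begin{equation}\label{dyn}
\dot Q=-\frac{A}{1+B},\qquad-\frac{\dot\Lambda}{\Lambda}=\frac{rF}{a_0},\qquad\text{where}\quad F:=\frac{Z}{1+B},\quad Z:=a_0(1+B)-b_0A .
\end{equation}
Moreover, $F$ is positive and locally bounded away from zero. In particular, $\Lambda$ is strictly decreasing on $\R$.
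\end{proposition}
\begin{proof}
For $t$ in a compact subset of $(-\infty,T_\nu)$, the points $(q,Q)$ of active producers lie in a compact set on which $a$ and $b$ are continuous. Under Assumption \ref{A2} this uses that $m_q<0$ also where $m=0$. Where $g(\lambda e^{rt},Q)$ is positive, its partial derivatives in $t$ and $Q$ are $-a$ and $-b$. By \eqref{lip}, $Q$ is locally Lipschitz. So is $q_t=g(\lambda e^{rt},Q_t)$, and
\begin{equation}\label{qdot}
\dot q_t=-(a+b\dot Q_t)\mathbf 1_{\{q_t>0\}}\quad\text{a.e.}
\end{equation}
Integration against $\nu$ gives $\dot Q=-A-B\dot Q$. The second identity follows from $p'/p=-rb_0/a_0$. Since $\int q_t\,d\nu=Q_t$,
\[
Z_t=\int_{(0,\Lambda_t)}\Big\{a_0\Big(\frac{q_t}{Q_t}+b\Big)-b_0a\Big\}\,d\nu .
\]
Condition \eqref{ray} says precisely that the integrand is positive for $q_t>0$. The integrand vanishes at $q_t=0$. Hence $Z$ is positive and continuous, while $B$ is locally bounded. For $t\ge T_\nu$ we have $\Lambda_t=e^{-rt}p(0)$.
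\end{proof}

It follows that the producer $x>0$ is active exactly on $[0,\tau(x))$ and that $\lambda(x)=\Lambda_{\tau(x)}$. The inverse $\xi=\tau^{-1}$ satisfies
\begin{equation}\label{xi}
\xi(t)=\int_0^tg(\Lambda_te^{ru},Q_u)\,du,\qquad S_t:=S_\mu(\xi(t))=\nu((0,\Lambda_t)).
\end{equation}
It is locally Lipschitz on $[0,T_\nu)$. Since $\lambda g_\lambda=-a/r$, we have there, a.e.,
\begin{equation}\label{xidot}
\dot\xi(t)=\dot\Lambda_t\int_0^te^{ru}g_\lambda(\Lambda_te^{ru},Q_u)\,du=\frac{F_t}{a_0(Q_t)}\int_0^ta\big(g(\Lambda_te^{ru},Q_u),Q_u\big)\,du .
\end{equation}

\subsection{Rigidity}

We say that the game \emph{decouples} if the following holds. Whenever two finitely supported distributions $\mu,\tilde\mu$ agree on $[0,x]$ and have an atom at $x>0$, any equilibria for them satisfy $\tau(x)=\tilde\tau(x)$. Equilibrium production only takes place in the connected set
\[
\Omega:=\{(q,Q)\in D: m(Q,Q)>0\}.
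\]

\begin{theorem}\label{thm:rigid}
Under Assumption \ref{A1} the game decouples if and only if $m$ agrees on $\Omega$ with a HARA marginal revenue. In that case every equilibrium satisfies $\tau=\phi^{-1}\circ\psi$ on the support of $\mu$, and
\begin{equation}\label{Qhara}
\dot Q_t=-\gamma rQ_t-\frac{rcS_t}{1+kS_t}\quad\text{a.e.}
\end{equation}
Under Assumption \ref{A2} the game decouples if and only if $P$ is affine on $[0,\bar w]$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} On $\Omega$ we have $a=r(c+\gamma(q+kQ))$ and $b=k$. Hence $A=a_0S+r\gamma Q$, $B=kS$ and $Z=rc$, which gives \eqref{Qhara}. Since $a$ is proportional to $m^{-\gamma}$, the last integrand in \eqref{xidot} equals $a_0(Q_t)e^{\gamma r(t-u)}$. Thus $(1+kS_t)\dot\xi=\dot\phi$, and $\psi\circ\xi=\phi$ up to time $T_\nu$. The value $\psi(x)$ depends only on $\mu|_{[0,x]}$.

\emph{Necessity, Step 1: a group with small reserves.} Fix $Q>0$ with $m(Q,Q)>0$, and $s\in(Q/\bar q(Q),1)$. Let $\pi$ be a finitely supported measure on $(0,\bar q(Q))$ with mass $s$ and first moment $Q$, and let $f\in(0,1-s)$. Let $\nu$ be the image of $\pi$ under $m(\cdot,Q)$, plus an atom of mass $f$ at $p(Q)$. The solution $(Q_t)$ of \eqref{clear} has $Q_0=Q$. All groups are active for $t<0$, and the added group stops at time $0$. By \eqref{dyn} and \eqref{qdot}, the time derivative of its rate tends to $-F$ as $t\uparrow0$, where
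\begin{equation}\label{F}
\frac1F=\frac{1+\int b\,d\pi+fb_0}{Z},\qquad Z=a_0+\int(a_0b-b_0a)\,d\pi>0 .
\end{equation}
Here all functions are evaluated at the mean rate $Q$.

For $\theta>0$, multiply all shadow prices by $e^{-r\theta}$. This generates an equilibrium with mean rate $Q_{t-\theta}$. In it the added group leaves at time $\theta$ and has the reserve
\[
x_\theta=\int_{-\theta}^0g(p(Q)e^{rt},Q_t)\,dt=\Big(\frac F2+o(1)\Big)\theta^2\qquad(\theta\downarrow0).
\]
The other groups own more, so the distribution of reserves on $[0,x_\theta]$ is $(1-s-f)\delta_0+f\delta_{x_\theta}$. As $\theta$ varies, $x_\theta$ takes all small positive values. Decoupling therefore implies that $F$ depends only on $s$ and $f$, and not on $Q$ or $\pi$. Since $1/F$ is affine in $f$, we conclude that
\begin{equation}\label{inv}
\frac{1+\int b\,d\pi}{b_0}\quad\text{and}\quad\frac{Z}{b_0}\quad\text{depend only on } s .
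\end{equation}

\emph{Step 2: $a$ and $b$ are affine in $q$.} For fixed $Q$ and $s$, \eqref{inv} shows that $\int b\,d\pi$, and then also $\int a\,d\pi$, does not depend on $\pi$. Compare $\pi=s\delta_{Q/s}$ with the admissible measure on two points $q_1<Q/s<q_2$. This shows that the points of the graph of $b(\cdot,Q)$ above $q_1$, $Q/s$ and $q_2$ are collinear, and likewise for $a$. Hence, on $\Omega$,
\[
a=a_0(Q)+a_1(Q)q,\qquad b=b_0(Q)+b_1(Q)q ,
\]
with $C^1$ coefficients. The two quantities in \eqref{inv} become $s+u$ and $v$, where
\[
u=\frac{1+b_1Q}{b_0},\qquad v=ua_0-a_1Q>0 .
\]
Any two values of $Q$ admit a common $s$. So $u$ and $v$ are constants.

\emph{Step 3: integrability.} The gradient of $\log m$ is $-r(1,b)/a$. Equality of the mixed derivatives gives $a_Q=b_0a_1-b_1a_0$. Thus $a_1'=0$ and $a_0'=b_0a_1-b_1a_0$. Differentiating $v$ yields
\[
0=ua_0'-a_1=(1+b_1Q)a_1-ub_1a_0-a_1=-b_1v .
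\]
Hence $b_1=0$, so that $b\equiv k:=1/u>0$ and $a=kv+a_1(q+kQ)$. With $c=kv/r$ and $\gamma=a_1/r$, the functions $\log m$ and $\log M(q+kQ)$ have the same gradient on $\Omega$. This proves \eqref{hara} on $\Omega$.

Under Assumption \ref{A2}, $b=\eps(P'+qP'')/(2P'+qP'')$ equals $\eps/2$ at $q=0$. If it is constant, then $P''=0$ on an interval, and $P$ is affine on $[0,\bar w]$ by analyticity. Conversely, affine demand is the HARA case with $\gamma=-1$.
\end{proof}

\section{The Cournot Game}\label{sec:cournot}

From now on Assumption \ref{A2} holds. We fix $\delta>0$ and a measure $\beta$ on $[0,\delta]$ of mass less than one, which describes the small producers. Let $\cM_\beta$ be the set of distributions with finite mean whose restriction to $[0,\delta]$ is $\beta$, endowed with the weak topology. For affine demand, the proof of Theorem \ref{thm:rigid} shows that $\tau|_{[0,\delta]}$ is the same for all $\mu\in\cM_\beta$. By \eqref{Qhara}, the path $Q|_{[0,\tau(\delta)]}$ then depends on $\mu$ only through $Q_0$.

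We first record that the game is well posed. The proof uses the standard tools of monotone iteration and gross substitutes.

\begin{lemma}\label{lem:wp}
Every $\mu$ has exactly one equilibrium. For all $t\ge0$ and $j\ge1$, the quantities $Q_t$ and $\int\lambda^j\,d\nu$ are continuous functions on $\cM_\beta$.
\end{lemma}
\begin{proof}
Let $Q^*>0$ solve $m(Q^*,Q^*)=0$. Solutions of \eqref{clear} are bounded by $Q^*$. For any measurable $0\le Q\le Q^*$ we have $\bar q(Q_t)\ge Q^*$, so $X^Q$ has an inverse $\lambda^Q$ on $(0,\infty)$. This inverse is nonincreasing in $Q$. If $Q^n\to Q$ pointwise, then $X^{Q^n}\to X^Q$ pointwise, and so $\lambda^{Q^n}\to\lambda^Q$ locally uniformly.

Map $Q$ to the solution of \eqref{clear} for the shadow prices $\lambda^Q$. This map preserves order. Its iterates, started at zero, increase to an equilibrium.

Given two equilibria, let $E=\{x>0:\lambda(x)<\tilde\lambda(x)\}$ and $I_t=\int_E(q_t-\tilde q_t)\,d\mu$. Then $\int_0^\infty I_t\,dt=0$, because $\mu$ has finite mean. If $Q_t\le\tilde Q_t$, then $q_t\ge\tilde q_t$ on $E$, so $I_t\ge0$. If $Q_t>\tilde Q_t$, then $q_t\le\tilde q_t$ off $E$, so $I_t\ge Q_t-\tilde Q_t>0$. Hence $Q\le\tilde Q$, and equality follows by symmetry.

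Let $\mu_n\to\mu$ in $\cM_\beta$. By Helly's theorem, every subsequence of the monotone functions $Q^n$ has a further subsequence that converges pointwise, say to $Q$. We can pass to the limit in \eqref{clear} and in the moments, by dominated convergence for $x\le\delta$ and by weak convergence for $x>\delta$. So $Q$ is the equilibrium for $\mu$.
\end{proof}

\subsection{The supply function}

For $0<z<\bar w$ and $0\le\lambda\le P(z)$, let $W(\lambda,z)\in[z,\bar w)$ be the solution $w$ of
\begin{equation}\label{W}
P(w)+(w-z)P'(w)=\lambda .
\end{equation}
An active producer then supplies $g(\lambda,Q)=W(\lambda,\eps Q)-\eps Q$. By the implicit function theorem $W$ extends analytically to a neighborhood of its domain. On the domain, $W_\lambda<0$ and $0<W_z<1$. Write
\[
W(\lambda,z)=\sum_{j\ge0}d_j(z)\lambda^j\quad\text{near }\lambda=0,\qquad K:=\{j\ge1:d_j\not\equiv0\}.
\]
The functions $d_j$ are analytic on $(0,\bar w)$ and depend only on $P$. For affine demand $K=\{1\}$.

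\begin{proposition}\label{prop:K}
If $P$ is not affine on $[0,\bar w]$, then the set of positive integers outside $K$ is finite or contains no two consecutive integers. In particular, $\sum_{j\in K}1/j=\infty$.
\end{proposition}

\begin{proof}
Fix $z_0\in(0,\bar w)$ and work in a small complex disc around $w_0:=W(0,z_0)$. The function $L(w):=P(w)+(w-z_0)P'(w)$ has a simple zero at $w_0$. Hence $y:=P'/L$ has a simple pole there, and it maps a neighborhood of $w_0$ conformally onto a neighborhood of $\infty$. For $z=z_0+\theta$, equation \eqref{W} reads $L-\theta P'=\lambda$. For $j\ge1$ and small $\theta$, Lagrange's inversion formula gives
\[
j\,d_j(z_0+\theta)=\frac1{2\pi i}\oint\frac{dw}{(L-\theta P')^j}=\sum_{n\ge0}\binom{n+j-1}{n}\theta^n\operatorname*{Res}_{w_0}\frac{y^n\,dw}{L^j}.
\]
Define nonzero functions $\rho$ and $\Pi_j$, meromorphic near $y=\infty$, by
\[
\frac1L=\rho(y),\qquad\frac{dw}{L^j}=\Pi_j(y)\,dy .
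\]
If $j\notin K$, all the above residues vanish. The Laurent series of $\Pi_j$ at $\infty$ then contains no negative powers, so $\Pi_j$ is a polynomial.

Suppose that $j,j+1\notin K$ and that infinitely many $l$ lie outside $K$. Then $\rho=\Pi_{j+1}/\Pi_j$ is rational, and $\rho^{\,l-j}\Pi_j=\Pi_l$ is a polynomial for arbitrarily large $l$. So $\rho$ has no finite pole. Since $\rho/y=1/P'$ has a finite nonzero limit at $y=\infty$, we get $\rho=\alpha_1y+\alpha_0$ with $\alpha_1\ne0$. That is,
\begin{equation}\label{mob}
1=\alpha_1P'+\alpha_0L=(\ell P)',\qquad\text{where }\ell(w):=\alpha_1+\alpha_0(w-z_0).
\end{equation}
As $P$ is not affine, $\alpha_0\ne0$. From $(\ell^2P')'=\ell(\ell P)''=0$ we see that $\ell^2P'$ is a nonzero constant. At $w=W(\lambda,z_0)$, equation \eqref{mob} gives $\alpha_1P'(w)=1-\alpha_0\lambda$. Therefore
\[
\ell(W(\lambda,z_0))=\ell(w_0)(1-\alpha_0\lambda)^{-1/2},\qquad\ell(w_0)\ne0 .
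\]
No Taylor coefficient of the right-hand side vanishes. This contradicts $d_j(z_0)=0$.
\end{proof}

By M\"untz's theorem \cite[Theorem 15.26]{Rudin}, the divergence of $\sum_{j\in K}1/j$ implies that $1$ and the powers $\lambda^j$, $j\in K$, span a dense subspace of $C[0,\lambda_0]$ for each $\lambda_0>0$. Write $\sigma_j:=\int\lambda^jd\sigma$ for the moments of a finite signed measure $\sigma$ on $[0,\lambda_0]$. For non-affine $P$ we obtain
\begin{equation}\label{muntz}
\sigma_j=0\ \text{ for all } j\in K\cup\{0\}\qquad\Longrightarrow\qquad\sigma=0 .
\end{equation}

\subsection{Identification of the reserves}

Let $\mathcal E$ be the set of numbers $z/(W(0,z)-z)$, where $z\in(0,\bar w)$ is a zero of some $d_j$ with $j\in K$. This set is countable and depends only on $P$.

\begin{theorem}\label{thm:all}
Let Assumption \ref{A2} hold with $P$ not affine on $[0,\bar w]$. Assume one of the following:
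\begin{itemize}
\item[(a)] $\beta=0$ and $\eps\notin\mathcal E$;
\item[(b)] $x\mapsto\beta([0,x])$ fails to be real-analytic at infinitely many points of $(0,\delta)$;
\item[(c)] $P(w)=1-w-\kappa w^2$ for some $\kappa>0$.
\end{itemize}
Then for $\mu,\tilde\mu\in\cM_\beta$ the following statements are equivalent:
\begin{itemize}
\item[(i)] $Q_0=\tilde Q_0$, and $\tau=\tilde\tau$ on $[0,\delta]$;
\item[(ii)] $Q=\tilde Q$ on $[0,\tau(\delta)]$;
\item[(iii)] $\mu=\tilde\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:wp} shows that (iii) implies (i). Put $t_0=\tau(\delta)$ and $z_t=\eps Q_t$. Since $\beta$ has mass less than one, $t_0<T_\nu$.

\emph{(i) implies (ii).} We have $\Lambda_0=\tilde\Lambda_0$, and $\xi=\tilde\xi$ on $[0,t_0]$. By \eqref{xidot},
\[
\dot\Lambda_tH_t=\dot{\tilde\Lambda}_t\tilde H_t\quad\text{a.e.\ on }[0,t_0],\qquad H_t:=\frac1t\int_0^te^{ru}W_\lambda(\Lambda_te^{ru},z_u)\,du .
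\]
For both equilibria, the arguments of $W_\lambda$ stay in a compact set on which $W_\lambda$ is Lipschitz and bounded above by a negative constant. Since $z_u=P^{-1}(e^{ru}\Lambda_u)$, we have $|H_t-\tilde H_t|\le C\max_{0\le u\le t}|\Lambda_u-\tilde\Lambda_u|$. As $\dot\Lambda$ is bounded, $|\dot\Lambda_t-\dot{\tilde\Lambda}_t|$ satisfies a bound of the same form. Gronwall's lemma gives $\Lambda=\tilde\Lambda$, and hence $Q=\tilde Q$, on $[0,t_0]$.

\emph{(ii) implies (iii).} By \eqref{xi}, the functions $\Lambda$ and $\xi$ of the two equilibria agree on $[0,t_0]$. Hence $\lambda(x)=\tilde\lambda(x)$ for $0<x\le\delta$. With $\lambda_0:=\Lambda_{t_0}$, the measure $\sigma:=\nu-\tilde\nu$ is thus concentrated on $(0,\lambda_0)$ and has total mass zero. It suffices to show that $\sigma=0$, because $\nu$ determines $Q$, then $X^Q$, and then $\mu$. The function
\begin{equation}\label{Phi}
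\Phi(s,z):=\int W(s\lambda,z)\,\sigma(d\lambda)
\end{equation}
is analytic near the connected set $\{0<z<\bar w,\ 0\le s\lambda_0\le P(z)\}$. Subtracting the two equations \eqref{clear} gives
\begin{equation}\label{curve}
\Phi(e^{rt},z_t)=0,\qquad0\le t\le t_0 .
\end{equation}
We treat the three cases separately.

\emph{Case (a).} We continue both equilibria to negative times by \eqref{clear}. By Proposition \ref{prop:dyn} all producers are active for $t\le t_0$. Hence $\zeta(e^{rt}):=z_t$ solves
\begin{equation}\label{zeta}
(1+\eps)\zeta(s)=\eps\int W(s\lambda,\zeta(s))\,\nu(d\lambda),\qquad0<s\le e^{rt_0}.
\end{equation}
As $s\downarrow0$, $\zeta(s)$ increases to a limit $z^*\le\eps Q^*<\bar w$, which satisfies $\eps=z^*/(W(0,z^*)-z^*)$. Since $W_z<1$, the implicit function theorem shows that $\zeta$ is analytic on $[0,e^{rt_0})$. The same holds for $\tilde\zeta$, so $\zeta=\tilde\zeta$ on this whole interval. Subtracting the two equations \eqref{zeta} yields, for small $s>0$,
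\[
\sum_{j\in K}d_j(\zeta(s))\,s^j\sigma_j=0 .
\]
If there were a smallest $j\in K$ with $\sigma_j\ne0$, then dividing by $s^j$ and letting $s\downarrow0$ would give $d_j(z^*)=0$. This is excluded by $\eps\notin\mathcal E$. So $\sigma=0$ by \eqref{muntz}.

\emph{Case (b).} Suppose that $\sigma\ne0$. The Taylor coefficients of $\Phi(\cdot,z)$ at $0$ are $d_j(z)\sigma_j$. By \eqref{muntz}, $\Phi$ is not identically zero, and so none of its germs vanishes.

We first show that $t\mapsto z_t$ is analytic at all but finitely many points of $(0,t_0)$. Fix $t_1\in[0,t_0]$, and divide the germ of $\Phi(e^{rt},z)$ at $(t_1,z_{t_1})$ by the highest possible power of $t-t_1$. By the Weierstrass preparation theorem, the quotient is a unit times a monic polynomial in $z$ whose coefficients are analytic in $t$. After removing repeated factors, the discriminant of this polynomial is a nonzero analytic germ. By \eqref{curve} and continuity, $z_t$ is therefore a simple root for all $t\in(0,t_0)\setminus\{t_1\}$ near $t_1$, and it is analytic there. The claim follows by compactness.

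Now let $z_t$ be analytic at $t_1\in(0,t_0)$. We show that $S_\mu$ is analytic at $\xi(t_1)$, which contradicts (b). The function $\Lambda$ is analytic at $t_1$, and $\dot\Lambda_{t_1}<0$ by Proposition \ref{prop:dyn}. The function $J(t,\lambda):=-e^{rt}W_\lambda(\lambda e^{rt},z_t)$ is analytic and positive near $\{t_1\}\times[0,\Lambda_{t_1}]$. Integrating by parts in \eqref{clear} and using \eqref{xi}, we obtain for $t$ near $t_1$
\[
Q_t=\int_0^{\Lambda_t}J(t,\lambda)\,\nu((0,\lambda))\,d\lambda=\int_0^{\Lambda_{t_1}}J(t,\lambda)\,\nu((0,\lambda))\,d\lambda+\int_{t_1}^tJ(t,\Lambda_u)\dot\Lambda_uS_u\,du .
\]
Both $Q_t$ and the first term on the right are analytic in $t$. Differentiating and dividing by $J(t,\Lambda_t)\dot\Lambda_t$ leads to a Volterra equation
\[
S_t=f_1(t)+\int_{t_1}^tf_2(t,u)S_u\,du\quad\text{for a.e.\ $t$ near $t_1$},
\]
with analytic $f_1$ and $f_2$. Picard iteration in a complex disc produces an analytic solution. By Gronwall's lemma it equals $S$ a.e., and hence everywhere near $t_1$, because $S$ is monotone.

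Next, split the integral for $\xi$ in \eqref{xi} at a fixed time slightly below $t_1$. The first part is an analytic function of $\Lambda_t$, and the second part has an analytic integrand. So $\xi$ is analytic at $t_1$, with $\dot\xi(t_1)>0$ by \eqref{xidot}. Hence $S_\mu=S\circ\xi^{-1}$ is analytic at $\xi(t_1)$.

\emph{Case (c).} Equation \eqref{W} is quadratic in $w$, with solution
\[
W(\lambda,z)=\frac{\kappa z-1+\sqrt{\Delta(z)-3\kappa\lambda}}{3\kappa},\qquad\Delta(z):=1+3\kappa+\kappa z+\kappa^2z^2 .
\]
Since $\sigma_0=0$,
\begin{equation}\label{series}
\Phi(s,z)=\frac{\sqrt{\Delta(z)}}{3\kappa}\,f\Big(\frac{3s}{\Delta(z)}\Big),\qquad f(y):=\sum_{j\ge1}\binom{1/2}{j}(-\kappa y)^j\sigma_j .
\end{equation}
The series converges for $\kappa\lambda_0|y|<1$. The function $y_t:=3e^{rt}/\Delta(z_t)$ is continuous and strictly increasing. On $[0,t_0]$ it satisfies $\kappa\lambda_0y_t\le3\kappa/(1+3\kappa)$. By \eqref{curve}, $f$ vanishes on an interval, so all moments of $\sigma$ vanish.
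\end{proof}

Condition (b) holds, for instance, if $\beta$ has infinitely many atoms or a smooth, nowhere analytic density. The following consequence therefore rules out a finite-dimensional reduction valid for all $\mu$, for every non-affine demand satisfying Assumption \ref{A2} and every $\eps>0$.

\begin{corollary}\label{cor:nofinite}
Under the hypotheses of Theorem \ref{thm:all}, let $\Theta:\cM_\beta\to\R^n$ be continuous. Then there are $\mu,\tilde\mu\in\cM_\beta$ with $\Theta(\mu)=\Theta(\tilde\mu)$ and $Q_0=\tilde Q_0$ such that $\tau|_{[0,\delta]}\ne\tilde\tau|_{[0,\delta]}$ and $Q|_{[0,\tau(\delta)]}\ne\tilde Q|_{[0,\tau(\delta)]}$.
\end{corollary}
\begin{proof}
The distributions whose mass above $\delta$ sits on $n+3$ fixed points form a simplex of dimension $n+2$. It contains a sphere of dimension $n+1$. By the Borsuk--Ulam theorem, the continuous map $(\Theta,Q_0)$ into $\R^{n+1}$ takes the same value at two distinct points of this sphere. Theorem \ref{thm:all} applies to them.
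\end{proof}

\begin{remark}
Assumption \ref{A2} cannot simply be omitted. The demand $P(w)=1/(1+w)$, which violates it, has strictly concave revenue and supply $g=(\sqrt{(1+z)/\lambda}-1-z)^+$. Dividing \eqref{clear} by $1+z$ shows that this equation still has a unique solution. While all producers are active, a probability measure $\nu$ enters it only through $\int\lambda^{-1/2}d\nu$. Take a one-point and a nearby two-point measure, both with small shadow prices and with the same value of this integral. For every $\eps$ they generate different distributions of reserves with the same mean rate on an initial interval.

Under Assumption \ref{A2}, we do not know whether Theorem \ref{thm:all} remains true when none of (a), (b) and (c) holds.
\end{remark}

\subsection{Example: quadratic demand}

We finally ask how well finitely many statistics can do. Let $P(w)=1-w-\kappa w^2$ and $\beta=0$. Production rates are below $\bar w\le1$, so every producer is active during the time interval $[0,\delta]$. Define
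\[
e_n:=\inf_\Theta\ \sup\Big\{\max_{0\le t\le\delta}|Q_t-\tilde Q_t|\ :\ \mu,\tilde\mu\in\cM_0,\ \Theta(\mu)=\Theta(\tilde\mu)\Big\},
\]
where the infimum is over all continuous maps $\Theta:\cM_0\to\R^n$. Any rule that predicts $Q|_{[0,\delta]}$ from $n$ continuous statistics has a worst-case error of at least $e_n/2$. In the linear model $\kappa=0$, the statistic $Q_0$ gives $e_1=0$. For the lower bound below we use the Borsuk--Ulam theorem as in the theory of nonlinear widths \cite{DHM}.

\begin{theorem}\label{thm:width}
There is a constant $c_*>0$, depending only on $r$, $\eps$ and $\delta$, such that for all $0<\kappa\le1$ and $n\ge1$,
\[
(c_*\kappa)^n\le e_n\le\Big(\frac{3\kappa}{1+3\kappa}\Big)^n .
\]
\end{theorem}

\begin{proof}
Let $\mu,\tilde\mu\in\cM_0$, $\sigma=\nu-\tilde\nu$ and $t\in[0,\delta]$. Suppose that $\tilde\nu$ is concentrated on $(0,\Lambda_t]$. Then $Q_t-\tilde G(t,Q_t)=\Phi(e^{rt},z_t)$, with $\Phi$ as in \eqref{Phi} and \eqref{series}. The function $Q\mapsto Q-\tilde G(t,Q)$ vanishes at $\tilde Q_t$. Its slope lies in $[1,1+\eps]$, because $0<b<\eps$. Hence
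\begin{equation}\label{compare}
|Q_t-\tilde Q_t|\le|\Phi(e^{rt},z_t)|\le(1+\eps)|Q_t-\tilde Q_t| .
\end{equation}
We shall use that $\sum_{j\ge1}|\binom{1/2}{j}|=1$ and $|\binom{1/2}{j}|\ge4^{-j}$.

\emph{Upper bound.} Let $\Theta(\mu)$ consist of the first $n$ moments of $\nu$. This map is continuous by Lemma \ref{lem:wp}. Let $\Theta(\mu)=\Theta(\tilde\mu)$ and fix $t$. By symmetry we may assume $Q_t\le\tilde Q_t$. Then $\tilde\Lambda_t\le\Lambda_t\le e^{-rt}$, so \eqref{compare} applies and $e^{jrt}|\sigma_j|\le1$. By \eqref{series},
\[
|Q_t-\tilde Q_t|\le\frac{\sqrt{\Delta}}{3\kappa}\Big(\frac{3\kappa}{\Delta}\Big)^{n+1}\le\Big(\frac{3\kappa}{1+3\kappa}\Big)^n .
\]

\emph{Lower bound, Step 1: a sphere of markets.} Every solution of \eqref{clear} satisfies $P(z_t)\ge Q_t$, since $0<m(Q_t,Q_t)\le P(z_t)-Q_t$. It also satisfies $P(z_t)\ge1-2\eps Q_t$. Thus $P(z_t)\ge p_0:=1/(1+2\eps)$. Since $|m_q|\le8$ on $D$,
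\[
g(\lambda e^{rt},Q_t)\ge(p_0-\lambda e^{rt})/8 .
\]
Let $0<\eta\le\frac12p_0e^{-17r\delta/p_0}$. For $\lambda\le\eta$ the rate is at least $p_0/16$ up to time $17\delta/p_0$, so $X^Q(\lambda)>\delta$. Hence every finitely supported probability measure $\nu$ on $(0,\eta]$ generates a distribution in $\cM_0$, and its equilibrium has $\Lambda_\delta>\eta$.

Put $N=n+1$ and $\lambda_i=\frac\eta2(1+i/N)$ for $0\le i\le N$. The signed measures $\omega$ on these points with total mass zero and total variation one form a sphere of dimension $n$. Let $\mu_\omega\in\cM_0$ be generated by
\[
\nu_\omega:=\frac1{N+1}\Big(\omega+\sum_{i=0}^N\delta_{\lambda_i}\Big).
\]
The weights, the solution of \eqref{clear} and the reserves $X^Q(\lambda_i)$ depend continuously on $\omega$, and so does $\mu_\omega$. Given $\Theta$, the Borsuk--Ulam theorem provides $\omega$ with $\Theta(\mu_\omega)=\Theta(\mu_{-\omega})$. For this pair, $\sigma=2\omega/(N+1)$, and \eqref{compare} holds on all of $[0,\delta]$.

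\emph{Step 2: a large Taylor coefficient.} Some $i$ has $|\sigma(\{\lambda_i\})|\ge(N+1)^{-2}\ge4^{-N}$. This mass is the $\sigma$-integral of the $i$-th Lagrange interpolation polynomial. In the variable $\lambda/\eta$, the absolute values of the coefficients of that polynomial sum to at most
\[
\frac{2^N(2N)^N}{i!\,(N-i)!}\le\frac{(8N)^N}{N!}\le(8e)^N .
\]
As $\sigma_0=0$, some $1\le j\le N$ has $|\sigma_j|\ge\eta^j(32e)^{-N}$. The $j$-th Taylor coefficient of the function $f$ in \eqref{series} then has modulus at least $(\kappa\eta/400)^N$.

\emph{Step 3: a large value.} Since $\Delta\le6$, the values $y_t=3e^{rt}/\Delta(z_t)$, $t\in[0,\delta]$, fill an interval $I$ of length at least $(e^{r\delta}-1)/2$. It is contained in $[0,Y]$, where $Y:=3e^{r\delta}$. Bernstein's bound on the growth of a polynomial off an interval, together with Cauchy's estimate on the unit circle, yields a constant $C=C(r,\delta)\ge1$ with the following property. Each coefficient of a polynomial of degree at most $2N$ is bounded by $C^N$ times the maximum modulus of the polynomial on $I$.

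We now require in addition that $\eta Y^2\le1/(800C)$. Since $|\sigma_j|\le\eta^j$, the terms of $f$ of degree above $2N$ contribute at most $(\kappa\eta Y)^{2N}$ on $I$. Hence
\[
\max_I|f|\ge\Big(\frac{\kappa\eta}{400C}\Big)^N-(\kappa\eta Y)^{2N}\ge\frac12\Big(\frac{\kappa\eta}{400C}\Big)^N .
\]
By \eqref{series} and \eqref{compare},
\[
\max_{0\le t\le\delta}|Q_t-\tilde Q_t|\ge\frac{\kappa^n}{6(1+\eps)}\Big(\frac{\eta}{400C}\Big)^{n+1}.
\]
The number $\eta$ does not depend on $n$ or $\kappa$. The claim follows with $c_*=(\eta/(400C))^2/(6(1+\eps))$.
\end{proof}

\end{document}
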